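\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bO}{\hat{\boldsymbol{\beta}}^{O}}
\newcommand{\eps}{\varepsilon}

\title{A refitting proof of the functional oracle property\\ for scalar-on-function regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For regression of a scalar response on many functional predictors, Fathi, Cremona and Severino introduced an adaptive lasso, SOFIA, and established a functional oracle property by means of functional subgradients. We derive this property from one elementary inequality, which compares a penalized minimizer with a least squares fit on the active predictors. Applied three times, the inequality bounds the initial estimator, excludes the null predictors, and bounds the distance to the oracle estimator. No optimality conditions, dual certificate or uniqueness argument are needed. We obtain all three conclusions of the theorem, with the original rates, in the truncated model adopted by its authors. The proof also covers the untruncated model when the truncation error is small, and a counterexample shows that the theorem is false in that model without a condition of this kind.
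\end{abstract}

\noindent\textbf{Keywords:} Adaptive lasso, Functional data, Oracle property, Sieve method, Variable selection.

\section{Introduction}

When a regression model contains many curves as predictors, one would like to identify the relevant ones and to estimate their effects as accurately as if they were known in advance. An estimator that does both is said to have the oracle property \citep{fanli}. We study this property in the \emph{scalar-on-function} model
\begin{equation}\label{full}
Y_i=\sum_{j=1}^p\langle\beta_j^*,X_{ij}\rangle_{\HH}+\eps_i,\qquad i=1,\dots,n,
\end{equation}
with predictors in a real separable Hilbert space $\HH$ and coefficients in a subspace $\KK$ that carries a stronger norm.

The SOFIA method of \citet{fcs} is an adaptive lasso \citep{zou} on an $m$-dimensional subspace $\KK^{(m)}$ of $\KK$. It uses the objective function
\begin{equation}\label{obj}
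L_{\lambda,w}(\bb)=\frac1{2n}\sum_{i=1}^n\Big(Y_i-\sum_{j=1}^p\langle\beta_j,X_{ij}\rangle_{\HH}\Big)^2+\lambda\sum_{j=1}^pw_j\|\beta_j\|_{\KK},\qquad \bb\in\KK^{(m)p}.
\end{equation}
The initial estimator $\tilde\bb$ is any minimizer with unit weights and tuning parameter $\lambda_0$. The final estimator $\hat\bb$ is any minimizer with weights $w_j=1/\|\tilde\beta_j\|_{\KK}$ and tuning parameter $\lambda$. An infinite weight forces $\beta_j=0$, and we set $\infty\cdot0=0$. Theorem~2 of \citet{fcs} states that $\hat\bb$ asymptotically selects the active predictors and is close both to the oracle estimator and to $\bb^*$.

Our proof starts from the following observation. Take a minimizer that uses a null predictor, and regress \emph{its own fitted values} on the active predictors. This refit may increase the squared loss and the penalty on the active coefficients, but both increases are at most proportional to the size of the null coefficients. The adaptive weights make the penalty saved on the null coefficients larger than the two increases together. The refit would thus have a smaller objective value than the minimizer, which is impossible.

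\subsection{Related works}

The usual route to support recovery passes through the optimality conditions. One solves the penalized problem on the true support, expresses the solution in terms of a subgradient, and checks strict dual feasibility outside the support. A further argument extends the conclusion from this solution to all minimizers. See \citet{wainwright} for the lasso, \citet{hmz} and \citet{zgb} for the adaptive lasso, and \citet{weihuang} for grouped predictors. \citet{fanreimherr} and \citet{parodi} carried this approach to Hilbert spaces. \citet{fcs} follow it as well, together with a separate error bound for the initial estimator. Our description of their proof is based on the outline in their Section~3; we have not consulted their supplement.

Several ingredients of our argument come from earlier work. The closest precedent for the refit is \citet{tropp04}, who treats noiseless basis pursuit by applying the pseudoinverse of the true columns to a competing representation and comparing $\ell_1$ norms. His treatment of the noisy case \citep{tropp06} instead starts from the restricted penalized solution and its subgradient. \citet{fanli} prove sparsity of a local minimizer by comparing it with the vector obtained by deleting its null coordinates. Centering the analysis at the oracle estimator, so that only the projected noise matters, is an idea we take from \citet{zhang}; see also \citet{fxz}. The cone argument for the initial estimator is the standard one of \citet{brt}.

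\subsection{Our contributions}

We show that the comparison with the refit and the comparison with the oracle estimator are two cases of the same inequality (Lemma~\ref{lem:refit}), proved by expanding a square. This inequality is of the type already required to analyze the initial lasso, so the adaptive step needs no second method. The subdifferential, the restricted penalized problem, the feasibility check and the passage to other minimizers all disappear. Randomness enters through one union bound and the second moment of a projected noise vector. The only external result we use is the scalar sub-Gaussian bound \eqref{subg}.

Two points in the original statement have to be made explicit. First, \citet{fcs} replace \eqref{full} with its finite-dimensional truncation, their equation~(6). We prove their theorem in full for that model, and extend it to \eqref{full} under a bound on the truncation error. If the theorem is read as a claim about \eqref{full} with no such bound, all three conclusions are false (Proposition~\ref{prop:counter}). Second, the statement bounds $\lambda_0$ only from below. An upper bound is necessarily understood, since a large $\lambda_0$ gives $\tilde\bb=\hat\bb=0$. The one we use is implied by the choice in their Corollary~1.

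\section{Mathematical framework}

The setting and Assumptions~\ref{a1}--\ref{a4} are those of \citet{fcs}. Let $K=\sum_l\theta_l\,v_l\otimes v_l$, where $\{v_l\}_{l\ge1}$ is an orthonormal basis of $\HH$ and $\theta_1\ge\theta_2\ge\dots>0$ is summable. The space $\KK$ consists of the $h\in\HH$ with
\[
\|h\|_{\KK}^2=\sum_{l}\langle h,v_l\rangle_{\HH}^2/\theta_l<\infty,
\]
and $\{\sqrt{\theta_l}\,v_l\}$ is an orthonormal basis of it. From now on, $\|\cdot\|$ denotes the Hilbert norm of $\KK$ or of a power of $\KK$. For $\bd\in\KK^p$ and a set of indices $J$, we write $\bd_J=(d_j)_{j\in J}$ and $\|\bd_J\|_1=\sum_{j\in J}\|d_j\|$. Limits are taken as $n\to\infty$, and $x\ll y$ means $x=o(y)$.

\subsection{Model}

The design, the coefficients, and the numbers $p$ and $p_0$ may depend on $n$.

\begin{assumption}\label{a1}
The predictors are deterministic, with $\sum_iX_{ij}=0$ and $n^{-1}\sum_i\|X_{ij}\|_{\HH}^2=1$ for every $j$. The support of $\bb^*\in\KK^p$ is $\A=\{1,\dots,p_0\}$, where $1\le p_0<p$. The errors are i.i.d., with mean zero, variance $\sigma^2$, and $P(|\eps_i|>t)\le C_1\exp(-C_2t^2)$ for all $t\ge0$ and some constants $C_1,C_2>0$.
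\end{assumption}

Since the predictors are centered, centering the responses changes \eqref{obj} by a constant and affects none of the estimators. We may therefore work with uncentered responses.

For such errors there is a constant $M>0$, depending only on $C_1$ and $C_2$, such that
\begin{equation}\label{subg}
E\exp\Big\{\frac1M\Big(\sum_ia_i\eps_i\Big)^2\Big\}\le2\qquad\text{for all real } a_i \text{ with }\sum_ia_i^2=1
\end{equation}
\citep[Propositions 2.5.2 and 2.6.1]{vershynin}. We define the noise level
\[
s=\sqrt{\theta_1M\log(2p)/n}\asymp\sqrt{\log(p)/n}.
\]

\subsection{Finite-dimensional approximation}

Let $m=m_n\to\infty$ with $m=O(n)$, and let $\KK^{(m)}$ be the span of $v_1,\dots,v_m$. A superscript $(m)$ denotes projection on this span, and $t_m=\max_{j\in\A}\|\beta_j^*-\beta_j^{*(m)}\|$ measures the tails of the coefficients. We give $\mathbb R^n$ the inner product $\langle u,u'\rangle_n=n^{-1}\sum_iu_iu_i'$, with norm $\|\cdot\|_n$, and define
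\[
T_j:\KK^{(m)}\to\mathbb R^n,\quad T_jh=\big(\langle h,X_{ij}\rangle_{\HH}\big)_{i\le n},\qquad T_J\bd_J=\sum_{j\in J}T_jd_j,\qquad T=T_{\{1,\dots,p\}}.
\]
The adjoint is $T_j^*u=n^{-1}\sum_iu_iK(X_{ij}^{(m)})$, so $T_j^*T_k$ is the covariance operator $\hat\Gamma_{jk}^{(m)}$ of \citet{fcs}. By Assumption~\ref{a1}, the columns $z_{jl}=T_j(\sqrt{\theta_l}\,v_l)$ satisfy
\begin{equation}\label{cols}
\sum_{l\le m}\|z_{jl}\|_n^2\le\theta_1,\qquad \|T_j^*u\|^2=\sum_{l\le m}\langle u,z_{jl}\rangle_n^2\le\theta_1\|u\|_n^2.
\end{equation}
The response vector is
\begin{equation}\label{vec}
Y=T\bb^{*(m)}+e+\eps.
\end{equation}
In the \emph{truncated model} of \citet[equation (6)]{fcs}, $e=0$. In the \emph{full model} \eqref{full}, $e_i=\sum_{j\in\A}\langle\beta_j^*-\beta_j^{*(m)},X_{ij}\rangle_{\HH}$. We treat both at once.

\begin{assumption}\label{a2}
For some constants $b_1,b_2>0$ and $\gamma>1$, we have $p_0=o(m^{(\gamma-1)/2})$, $\|\beta_j^*\|\le b_1$, and $\theta_l\langle X_{ij},v_l\rangle_{\HH}^2\le b_2l^{-\gamma}$ for all $j\in\A$, $i\le n$ and $l\ge1$.
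\end{assumption}

The operator $T_\A^*T_\A$ is invertible by Assumption~\ref{a4} below. The least squares fit of $u\in\mathbb R^n$ on the active predictors is
\[
Ru=\big((T_\A^*T_\A)^{-1}T_\A^*u,\;0\big)\in\KK^{(m)p},
\]
and $\Pi=TR$ is the orthogonal projection on the range of $T_\A$. The sieve-oracle estimator, its residual, and the largest correlation of that residual with a null predictor are
\[
\bO=RY,\qquad r=(I-\Pi)Y=(I-\Pi)(e+\eps),\qquad \nu=\max_{j\notin\A}\|T_j^*r\|.
\]

\subsection{Restricted eigenvalue (RE) condition}

\begin{assumption}\label{a3}
There is $\alpha_m>0$ such that $\|T\bd\|_n\ge\alpha_m\|\bd\|$ whenever $\bd\in\KK^{(m)p}$ satisfies $\|\bd_{J^c}\|_1\le3\|\bd_J\|_1$ for some $J$ with $|J|\le p_0$.
\end{assumption}

We need this condition only for $J=\A$.

\subsection{Asymptotic assumptions}

\begin{assumption}\label{a4}
Let $b=\min_{j\in\A}\|\beta_j^*\|$ and $b_m=\min_{j\in\A}\|\beta_j^{*(m)}\|$.
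\begin{enumerate}
\item The eigenvalues of $T_\A^*T_\A$ lie in $[1/\tau_m,\tau]$, for a sequence $\tau_m>0$ and a constant $\tau$.
\item With $\zeta_m=\min\{\tau_m^{-1},\alpha_m^2\}$, we have $t_m=o(b)$ and $b_m\gg p_0\sqrt{\log p}/(\zeta_m\sqrt n)$.
\item $\sqrt{p_0}\log(p)/(\zeta_mn)\ll\lambda\ll b_m/\sqrt{p_0n}$.
\item $\|T_{\A^c}^*T_\A(T_\A^*T_\A)^{-1}\|_{\rm op}<1$.
\end{enumerate}
\end{assumption}

\citet{fcs} take the minimum defining $b_m$ over the support of $\bb^{*(m)}$. That support equals $\A$ for large $n$, because $t_m=o(b)$. It is convenient to set
\[
\rho=s\sqrt{p_0}/\zeta_m,\qquad \kappa=2\lambda\sqrt{p_0}/b_m.
\]
The definition of $\zeta_m$ and parts 2 and 3 of Assumption~\ref{a4} then give
\begin{equation}\label{rates}
\tau_m/\sqrt n=O(\rho),\qquad \rho\sqrt{p_0}=o(b_m),\qquad \rho s=o(\lambda),\qquad \kappa=o(1/\sqrt n).
\end{equation}

The initial tuning parameter is taken throughout to satisfy
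\begin{equation}\label{tune}
2s\le\lambda_0=O(s).
\end{equation}
The lower bound follows from the requirement $\lambda_0\ge2\sqrt{\theta_1M\log(2p/\delta)/n}$, $\delta\in(0,1)$, in Theorem~1 of \citet{fcs}. The upper bound follows from the order $\sqrt{\log(p)/(p_0n)}$ prescribed in their Corollary~1. Finally, our condition on the truncation error is
\begin{equation}\label{trunc}
n\|e\|_n^2=o\big(\min\{\log p,\tau_m\}\big).
\end{equation}
It holds automatically in the truncated model, where $e=0$.

\section{Theoretical results}

We first state two lemmas, and then the results for the two steps of SOFIA. All proofs are in Section~\ref{sec:proofs}. The first lemma concerns ordinary least squares only.

\begin{lemma}[\textbf{Oracle estimator}]\label{lem:oracle}
Under Assumptions~\ref{a1}--\ref{a4} and \eqref{trunc}:
\begin{enumerate}
\item[(a)] $\nu=O_P(s)$, and $P(\nu>4s/3)\to0$ if $p\to\infty$;
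\item[(b)] $mp_0=o(\tau_m)$ and $\|\bO-\bb^{*(m)}\|=o_P(\tau_m/\sqrt n)$.
\end{enumerate}
\end{lemma}

The second lemma is deterministic. It is the only property of penalized minimizers that we use.

\begin{lemma}[\textbf{Refitting inequality}]\label{lem:refit}
Suppose that $T_\A^*T_\A$ is invertible. Let $\bb$ minimize $L_{\lambda,w}$, where $\lambda>0$ and the weights $w_j\in(0,\infty]$ are finite on $\A$. Then both $\bd=\bb-\bO$ and $\bd=\bb-RT\bb$ satisfy
\begin{equation}\label{key}
\frac12\|T\bd\|_n^2+\lambda\sum_{j\notin\A}w_j\|d_j\|-\lambda\sum_{j\in\A}w_j\|d_j\|\;\le\;\langle r,T\bd\rangle_n\;\le\;\nu\|\bd_{\A^c}\|_1.
\end{equation}
\end{lemma}

With unit weights, Lemma~\ref{lem:refit} gives the rate of the initial estimator.

\begin{theorem}\label{thm:init}
Under Assumptions~\ref{a1}--\ref{a4}, \eqref{tune} and \eqref{trunc}, we have $\|\tilde\bb-\bb^{*(m)}\|=O_P(\rho)$.
\end{theorem}

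With the adaptive weights, it gives the main theorem of \citet{fcs}. We write $\hat\A=\{j:\hat\beta_j\ne0\}$.

\begin{theorem}[\textbf{Functional oracle property}]\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a4} hold, with $\lambda_0$ as in \eqref{tune}. Consider the truncated model or, more generally, model \eqref{vec} under \eqref{trunc}. For any choice of the minimizers $\tilde\bb$ and $\hat\bb$:
\begin{enumerate}
\item[(i)] $P(\hat\A=\A)\to1$;
\item[(ii)] $\|\hat\bb-\bO\|=o_P(\tau_m/\sqrt n)$;
\item[(iii)] if also $t_m=o(\tau_m/\sqrt{p_0n})$, then $\|\hat\bb-\bb^*\|=o_P(\tau_m/\sqrt n)$.
\end{enumerate}
\end{theorem}

The number of predictors may be bounded or may diverge. The proof uses the initial estimator only through the bound $\max_j\|\tilde\beta_j-\beta_j^{*(m)}\|=O_P(\rho)$, so it applies to any other initial estimator or tuning that attains this rate. In the full model, \eqref{trunc} can be checked on the coefficients alone.

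\begin{corollary}\label{cor:full}
In the full model, suppose that Assumptions~\ref{a1}--\ref{a4} and \eqref{tune} hold and that $t_m=O(1/\sqrt n)$. Then all three conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

Assumption~\ref{a2} by itself makes the truncation errors tend to zero uniformly. This is not enough, because a null predictor may reproduce these errors exactly.

\begin{proposition}\label{prop:counter}
There is an instance of the full model, with $p=3$ and $\bb^*$ independent of $n$, that satisfies Assumptions~\ref{a1}--\ref{a4}, \eqref{tune} and $t_m=o(\tau_m/\sqrt{p_0n})$, and in which each of the three conclusions of Theorem~\ref{thm:main} fails.
\end{proposition}

\section{Conclusions and future work}

The functional oracle property of SOFIA follows from comparing objective values at two least squares fits, one of the responses and one of the fitted values. The argument also shows what each design condition does. The RE condition is used only for the initial estimator. The irrepresentable condition, Assumption~\ref{a4}.4, only limits how far the refit moves the active coefficients. In the truncated model, Assumption~\ref{a2} serves only to give $mp_0=o(\tau_m)$. We do not claim that \eqref{trunc} is the weakest sufficient condition in the full model. Finding that condition would help in choosing the sieve dimension.

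\bigskip
\begin{center}\Large\textbf{Supplementary material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:p1}--\ref{sec:p4} contain the entire proof of Theorem~\ref{thm:main}. The last two sections concern only the full model.

\subsection{Proof of Lemma~\ref{lem:oracle}}\label{sec:p1}

(a) Fix $j$, and put $q_l=(I-\Pi)z_{jl}$ and $\pi_l=\|q_l\|_n^2/\theta_1$. By \eqref{cols}, $\sum_l\pi_l\le1$ and
\[
W_j:=\frac n{\theta_1}\|T_j^*(I-\Pi)\eps\|^2=\sum_{l:\,q_l\ne0}\pi_lg_l^2,\qquad g_l=\frac{\sqrt n\,\langle\eps,q_l\rangle_n}{\|q_l\|_n}.
\]
Each $g_l$ is a sum of the form in \eqref{subg}. Convexity of the exponential, with the remaining weight $1-\sum_l\pi_l$ placed at zero, gives $E\exp(W_j/M)\le2$. By Markov's inequality and a union bound,
\[
P\Big(\max_j\|T_j^*(I-\Pi)\eps\|>cs\Big)\le(2p)^{1-c^2}\qquad\text{for all }c>0.
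\]
The vector $e$ adds at most $\sqrt{\theta_1}\|e\|_n=o(s)$ to $\nu$, by \eqref{cols} and \eqref{trunc}. Taking $c$ large proves the first claim, and taking $c=5/4$ proves the second.

(b) The column $z_{1m}$ is the image of a unit vector under $T_\A$. Assumptions~\ref{a4}.1 and~\ref{a2} therefore give $1/\tau_m\le\|z_{1m}\|_n^2\le b_2m^{-\gamma}$. Since $\gamma>1$, it follows that $mp_0=o(m^{(\gamma+1)/2})=o(\tau_m)$. Next, every deterministic orthogonal projection $Q$ satisfies
\begin{equation}\label{moment}
E\|Q(e+\eps)\|_n^2\le\|e\|_n^2+\sigma^2\operatorname{rank}(Q)/n.
\end{equation}
As $T(\bO-\bb^{*(m)})=\Pi(e+\eps)$ and $\Pi$ has rank $mp_0$, Assumption~\ref{a4}.1 and \eqref{trunc} yield
\[
E\|\bO-\bb^{*(m)}\|^2\le\tau_m\big(\|e\|_n^2+\sigma^2mp_0/n\big)=o(\tau_m^2/n).
\]
Markov's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:refit}}

Write $\bd=\bb-Ru$, where $u=Y$ or $u=T\bb$. The residual of $Ru$ is $Y-TRu=r+\Pi(Y-u)$. The term $\Pi(Y-u)$ vanishes if $u=Y$, and is orthogonal to $T\bd=(I-\Pi)T\bb$ if $u=T\bb$. In both cases,
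\[
\frac12\|Y-T\bb\|_n^2-\frac12\|Y-TRu\|_n^2=\frac12\|T\bd\|_n^2-\langle r,T\bd\rangle_n.
\]
Since $Ru$ is supported on $\A$, the difference $\|\beta_j\|-\|(Ru)_j\|$ equals $\|d_j\|$ for $j\notin\A$ and is at least $-\|d_j\|$ for $j\in\A$. Thus $L_{\lambda,w}(\bb)\le L_{\lambda,w}(Ru)<\infty$ gives the first inequality in \eqref{key}. For the second, $T_\A^*r=0$ implies $\langle r,T\bd\rangle_n=\sum_{j\notin\A}\langle T_j^*r,d_j\rangle_{\KK}\le\nu\|\bd_{\A^c}\|_1$. \qed

\subsection{Proof of Theorem~\ref{thm:init}}

Let $\bd=\tilde\bb-\bO$. By Lemma~\ref{lem:oracle}(b) and \eqref{rates}, it suffices to show that $\|\bd\|=O_P(\rho)$. We apply \eqref{key} with unit weights and tuning parameter $\lambda_0$.

On the event $\|\bd_{\A^c}\|_1\le3\|\bd_\A\|_1$, the RE condition gives
\[
\frac12\alpha_m^2\|\bd\|^2\le(\lambda_0+3\nu)\|\bd_\A\|_1\le(\lambda_0+3\nu)\sqrt{p_0}\,\|\bd\|.
\]
Hence $\|\bd\|\le2(\lambda_0+3\nu)\sqrt{p_0}/\alpha_m^2=O_P(\rho)$. On the complementary event, \eqref{key} gives
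\begin{equation}\label{offcone}
\frac12\|T\bd\|_n^2+\frac23\lambda_0\|\bd_{\A^c}\|_1<\langle r,T\bd\rangle_n\le\nu\|\bd_{\A^c}\|_1,
\end{equation}
and so $\nu>2\lambda_0/3\ge4s/3$. If $p\to\infty$, this event has vanishing probability by Lemma~\ref{lem:oracle}(a), and we are done.

By passing to subsequences, it remains to treat the complementary event when $p$ is bounded. Let $Q$ be the orthogonal projection on the range of $(I-\Pi)T$, which has dimension at most $mp$. Then
\[
\langle r,T\bd\rangle_n=\langle Q(e+\eps),(I-\Pi)T\bd\rangle_n\le\frac12\|Q(e+\eps)\|_n^2+\frac12\|T\bd\|_n^2 .
\]
Substituting in \eqref{offcone} and using \eqref{moment}, we find
\[
\|\bd\|\le\frac43\|\bd_{\A^c}\|_1\le\|Q(e+\eps)\|_n^2/\lambda_0=O_P(ms).
\]
This is $O_P(\rho)$, because $m=o(\tau_m)$ by Lemma~\ref{lem:oracle}(b) and $\tau_ms\le\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:p4}

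Put $D=\rho+\max_j\|\tilde\beta_j-\beta_j^{*(m)}\|$, so that $0<D=O_P(\rho)$ by Theorem~\ref{thm:init}. By Lemma~\ref{lem:oracle}(a) and \eqref{rates},
\[
D(\nu+\kappa)/\lambda=O_P\big(\rho s/\lambda+\rho\sqrt{p_0}/b_m\big)=o_P(1).
\]
We may therefore work on the event $\nu+\kappa<\lambda/D$, whose probability tends to one. On this event $D<\lambda/\kappa\le b_m/2$. Hence $w_j\le2/b_m$ for $j\in\A$, while $w_j\ge1/D$ for $j\notin\A$. For both choices of $\bd$ associated with $\hat\bb$, Lemma~\ref{lem:refit} and the Cauchy--Schwarz inequality give
\begin{equation}\label{adapt}
\frac12\|T\bd\|_n^2+(\lambda/D-\nu)\|\bd_{\A^c}\|_1\le\kappa\|\bd_\A\|.
\end{equation}

First take $\bd=\hat\bb-RT\hat\bb$. By the definition of $R$,
\[
\bd_{\A^c}=\hat\bb_{\A^c},\qquad \bd_\A=-(T_\A^*T_\A)^{-1}T_\A^*T_{\A^c}\,\hat\bb_{\A^c}.
\]
Up to sign, the last operator is the adjoint of the one in Assumption~\ref{a4}.4, so $\|\bd_\A\|\le\|\bd_{\A^c}\|\le\|\bd_{\A^c}\|_1$. Since $\lambda/D-\nu>\kappa$, inequality \eqref{adapt} forces $\hat\bb_{\A^c}=0$.

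Next take $\bd=\hat\bb-\bO$, which is now known to be supported on $\A$. Assumption~\ref{a4}.1 and \eqref{adapt} give $\|\bd\|^2/(2\tau_m)\le\kappa\|\bd\|$. Thus
\[
\|\hat\bb-\bO\|\le2\tau_m\kappa=o(\tau_m/\sqrt n),
\]
which proves (ii).

Together with Lemma~\ref{lem:oracle}(b), this gives $\|\hat\bb-\bb^{*(m)}\|=o_P(\tau_m/\sqrt n)$, which is $o_P(b_m)$ by \eqref{rates}. With probability tending to one, no active coefficient is then estimated as zero, and (i) follows. Finally, $\|\bb^{*(m)}-\bb^*\|\le\sqrt{p_0}\,t_m$, so the triangle inequality gives (iii). \qed

\subsection{Proof of Corollary~\ref{cor:full}}

By the Cauchy--Schwarz inequality and Assumption~\ref{a2},
\[
\max_i|e_i|\le p_0t_m\Big(b_2\sum_{l>m}l^{-\gamma}\Big)^{1/2}\le\sqrt{\frac{b_2}{\gamma-1}}\;\frac{p_0}{m^{(\gamma-1)/2}}\;t_m=o(1/\sqrt n).
\]
The relation $mp_0=o(\tau_m)$ was derived in Section~\ref{sec:p1} without using \eqref{trunc}, and it implies $\tau_m/\sqrt{p_0}\to\infty$. Since also $p\ge2$, both \eqref{trunc} and the tail condition in (iii) hold. \qed

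\subsection{Proof of Proposition~\ref{prop:counter}}

We construct two admissible coefficient vectors that have different supports and generate the same data. Take standard Gaussian errors, $\theta_l=l^{-2}$, $p=3$, and
\[
m=\lfloor n^{2/17}\rfloor,\qquad \lambda_0=2s,\qquad \lambda=m^{-13/3}.
\]
For large $n$, the vectors $u_k=(\sqrt2\cos(2\pi ki/n))_{i\le n}$, $1\le k\le3m$, are centered and orthonormal for $\langle\cdot,\cdot\rangle_n$. Define
\[
X_{ij}=m^{-2}\sum_{l=1}^ml\,u_{(j-1)m+l}(i)\,v_l+c_m\,u_{m+1}(i)\,v_{m+1},\qquad c_m=\Big(1-m^{-4}\sum_{l=1}^ml^2\Big)^{1/2}\to1.
\]
These predictors are standardized, and $\theta_l\langle X_{ij},v_l\rangle_{\HH}^2\le2l^{-2}$ for all $i,j,l$. Their columns are $z_{jl}=m^{-2}u_{(j-1)m+l}$, so $T^*T=m^{-4}I$. We can thus take $\gamma=2$, $\tau=1$ and $\tau_m=\alpha_m^{-2}=m^4$, and the operator in Assumption~\ref{a4}.4 is zero. Moreover,
\[
\tau_m/\sqrt n\asymp m^{-1/4},\qquad \tau_m/n\asymp m^{-9/2}\ll\lambda\ll m^{-17/4}\asymp1/\sqrt n.
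\]
Assumptions~\ref{a1}--\ref{a4} therefore hold for any bounded sequence of coefficient vectors with support $\{1\}$ or $\{1,2\}$, provided that $b_m$ is bounded away from zero and $t_m\to0$.

Let $\bb^*=(\sum_{l\ge1}l^{-2}v_l,\,0,\,0)$. Then $\|\beta_1^*\|^2=\sum_ll^{-2}$, $b_m\ge1$, and $t_m\le m^{-1/2}=o(\tau_m/\sqrt n)$, so all the hypotheses in the proposition hold. The truncation error is
\[
e=c_m(m+1)^{-2}u_{m+1}=T_2h_m,\qquad h_m=\frac{c_mm^2}{(m+1)^2}\,v_1,\qquad \|h_m\|\to1.
\]
Consequently, the same responses satisfy $Y=T\bb^\dagger+\eps$ with $\bb^\dagger=(\beta_1^{*(m)},h_m,0)$. The vector $\bb^\dagger$ also satisfies Assumptions~\ref{a1}--\ref{a4}, and it has no tail and no truncation error. Theorem~\ref{thm:main}, applied to $\bb^\dagger$, gives
\[
P(\hat\A=\{1,2\})\to1\qquad\text{and}\qquad\|\hat\beta_2\|\to1\ \text{in probability}.
\]
For $\bb^*$, however, the active set is $\{1\}$, the second components of $\bb^*$ and of its oracle estimator are zero, and $\tau_m/\sqrt n\to0$. Conclusions (i), (ii) and (iii) all fail. \qed

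\medskip
Since $\bb^*$ and $\bb^\dagger$ generate identical data in the full model, no estimator can recover the support in both cases. The failure therefore cannot be removed by a different tuning or a different initial estimator.

\end{document}
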